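\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[english]{babel}
\usepackage{enumitem}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The GMRES cutoff for indefinite block Toeplitz systems\\ with one propagating mode}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

We determine asymptotically how many steps GMRES needs on a class of indefinite, possibly non-Hermitian, block matrices with Toeplitz blocks. The symbol is real, even and analytic on $[0,\pi]$, its eigenvalues are real and non-constant, and its determinant has a single zero there, simple and interior. The right-hand side is constant or a boundary source. We impose two non-degeneracy conditions at the boundary and exclude nearly singular sizes.

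After a tiny Gaussian perturbation of the system of size $N$, with probability tending to one, the relative error stays above a fixed constant for $(t+o(1))N$ steps and then collapses. The fraction $t$ is obtained from the symbol through an obstacle problem. Before the collapse we find the residual up to the condition number of one eigenvalue of the symbol, hence with the exact constant for symmetric symbols. For constant right-hand sides, apart from an explicit exceptional case, a perturbation far below the tolerance multiplies the iteration count by a factor larger than one. For the symbol $|\theta|-\theta_0$ this factor is $\sqrt2$.

\medskip
\noindent\textit{Keywords } Block matrices, Toeplitz matrices, GMRES, Indefinite systems, Spectral distribution

\section{Introduction}\label{sec:intro}

A main reason for computing the spectral symbol of a matrix-sequence is to predict the behavior of Krylov methods. In this paper we make such a prediction for the matrices
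\[
\A_n=T_n(F)=\big[\hat F_{i-j}\big]_{i,j=1}^n,\qquad F=[f_{i,j}]_{i,j=1}^k,
\]
of size $N=kn$, where $\hat F_j$ are the Fourier coefficients of $F$. Up to a permutation, $\A_n$ is the block matrix with Toeplitz blocks $T_n(f_{i,j})$. Throughout, GMRES for a system $Xx=b$ runs in exact arithmetic from the zero vector, without restarts. Its $m$-th iterate $x_m$ minimizes the Euclidean norm of $r_m=b-Xx_m$ over $\mathcal K_m=\operatorname{span}\{b,\dots,X^{m-1}b\}$.

Adriani and Tento \cite{AT26} proved that the eigenvalues of $\A_n$ are distributed as those of $F$ when $F$ is bounded, real and tridiagonal with uniformly positive off-diagonal entries (see also \cite{T99,DNS12}). They also ran GMRES, with right-hand side $\one=(1,\dots,1)^T$, for the indefinite symbol
\begin{equation}\label{eq:AT}
F(\theta)=\begin{bmatrix}2-2\cos\theta&(2-2\cos\theta)^2+1\\ 1&\theta^2\end{bmatrix}.
\end{equation}
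Without preconditioning, their counts lie between $1.35\,n$ and $1.5\,n$. This is more than exact arithmetic allows. Indeed, $\A_n$ and $\one$ are invariant under the flip $(Jx)_j=x_{n+1-j}$, so the Krylov space has dimension at most $2\lceil n/2\rceil$. Two questions arise. What determines the slope of the iteration count? And how can perturbations many orders of magnitude below the tolerance change it?

We answer both under the following hypotheses, where $T(F)=[\hat F_{i-j}]_{i,j\ge1}$.
\begin{enumerate}[label=\textbf{(H\arabic*)}]
\item $F:[-\pi,\pi]\to\R^{k\times k}$ is even, and its restriction to $[0,\pi]$ extends analytically to a neighborhood of $[0,\pi]$. The eigenvalues of each $F(\theta)$ are real, and no number is an eigenvalue for every $\theta$.
\item $\det F$ has exactly one zero $\theta_0$ in $[0,\pi]$. It is simple, and $0<\theta_0<\pi$.
\item Neither $T(F)x=0$ nor $T(F^T)x=0$ has a nonzero solution with $x_j\to0$.
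\end{enumerate}
Entries such as $|\theta|$ and $\theta^2$ are allowed, and the ranges of the eigenvalues may overlap. Hypothesis (H2) says that there is one propagating mode, as for the one-dimensional Helmholtz equation. Hypothesis (H3) excludes boundary states and is automatic for $k=1$.

We shall see that $F(\theta)$ has a simple eigenvalue $\lambda(\theta)$ with $\lambda(\theta_0)=0$ and $\lambda'(\theta_0)\neq0$. Let $\kappa\ge1$ be the norm of its spectral projector at $\theta_0$. Thus $\kappa=1$ if $F$ is symmetric. We shall also see that $T(F^T)\Psi=0$ has a real bounded solution with $n^{-1}\sum_{j\le n}\|\Psi_j\|^2\to1$, unique up to sign. For $\bfc\in\C^k$ we consider two right-hand sides, each with constants $\alpha$ and $\beta$:
\begin{enumerate}[label=\textbf{(B\arabic*)}]
\item $b_n=(\bfc,0,\dots,0)$, with $\alpha=1$ and $\beta=|\Psi_1^T\bfc|$;
\item $b_n=(\bfc,\dots,\bfc)$, with $\alpha=1/2$ and $\beta=\sqrt2\,\big|\sum_{j}\Psi_j^T\bfc\big|$ (Abel sum).
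\end{enumerate}
A size $n$ is \emph{non-resonant} if $\|\A_n^{-1}\|\le n^3$. If $\theta_0/\pi$ is irrational, these sizes have density one.

Let $\nu$ be the distribution of the eigenvalues of $F(\theta)$. Its density at the origin is $\nu_0=1/(\pi k|\lambda'(\theta_0)|)$, and its potential is
\[
u(z)=\int\log|z-x|\,d\nu(x)=\frac1{k\pi}\int_0^\pi\log|\det(z-F(\theta))|\,d\theta .
\]
For $0\le t\le1$ set
\begin{equation}\label{eq:V}
V_t=\sup\big\{v \text{ subharmonic on }\C:\ v\le u,\ \ v(z)\le(1-t)\log|z|+O(1)\text{ at }\infty\big\}
\end{equation}
and $g_t=u-V_t$. Define
\begin{equation}\label{eq:rho}
t_1=\max\{t: g_t(0)=0\},\qquad
\rho(t)=\frac1{\pi^2\nu_0}\int_\R\frac{g_t(x)}{x^2}\,dx\quad(0\le t\le t_1).
\end{equation}
The function $\rho$ is a convex increasing homeomorphism from $[0,t_1]$ onto $[0,1]$ (Lemma \ref{lem:obstacle}), and we put $t_{1/2}=\rho^{-1}(1/2)$. Informally, $\rho(t)$ is the fraction of the eigenvalues near the origin that a residual polynomial of degree $tN$ can afford to annihilate.

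Our main result is the following.

\begin{thm}\label{thm:main}
Assume (H1)--(H3), and let $b_n$ be as in (B1) or (B2), with $\beta\ne0$. There are $c_0,\tau_0>0$ with the following property. Let $\exp(-n^{c_0})\le\varepsilon_n\le n^{-10}$, and apply GMRES to
\[
(\A_n+\varepsilon_nG_n)\,x=b_n+\varepsilon_n\xi_n,
\]
where the entries of $G_n$ and $\xi_n$ are independent centered complex Gaussians of variance $1/N$. Let $n\to\infty$ through non-resonant sizes. On events whose probability tends to one, the following hold for large $n$ whenever $m/N\to t\in(0,1)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $t<t_\alpha$, then $\|x-x_m\|\ge\tau_0\|x\|$ and
\[
(1-o(1))\frac{\beta}{\sqrt{n\rho(t)}}\le\|r_m\|\le(\kappa+o(1))\frac{\beta}{\sqrt{n\rho(t)}} .
\]
\item If $\alpha=1/2$ and $t_{1/2}<t<t_1$, then $n^{-5}\varepsilon_n\le\|r_m\|\le n^5\varepsilon_n$.
\item If $t>t_1$, then $\|r_m\|\le e^{-N(g_t(0)-o(1))}$, where $g_t(0)>0$.
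\end{enumerate}
Moreover, for every fixed $\tau\in(0,\tau_0)$, the first step with $\|x-x_m\|\le\tau\|x\|$ is $m=(t_\alpha+o(1))N$.
\end{thm}

For a constant right-hand side the residual therefore has two plateaus. A tolerance between them is reached after $(t_{1/2}+o(1))N$ steps, and a subexponential tolerance below both after $(t_1+o(1))N$ steps. The unperturbed system behaves differently.

\begin{thm}\label{thm:slow}
Assume (H1)--(H3), and let $n\to\infty$ through non-resonant sizes.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $\A_nx=b_n$ with $b_n$ as in (B2), $\|r_m\|$ is exponentially small in $n$ whenever $m/N\to t>t_1/2$.
\item We have $t_{1/2}\ge t_1/2$. The inequality is strict unless the density of $\nu$ with respect to the equilibrium measure of its support attains its essential minimum at the origin.
\item Let $k=1$ and $F'\ne0$ on $(0,\pi)$. Then the conclusions of Theorem \ref{thm:main} hold, with $\kappa=1$ and without randomness, for $\A_nx=e_1$ (with $\alpha=1$) and for $\A_nx=\one+\varepsilon_ne_1$ (with $\alpha=1/2$), where $e^{-o(n)}\le\varepsilon_n\le n^{-10}$. For $\A_nx=\one$, every small enough fixed relative error is first reached after $(t_1/2+o(1))n$ steps.
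\end{enumerate}
\end{thm}

The closest earlier work is that of Beckermann and Kuijlaars \cite{BK01,BK02}. They estimated $N^{-1}\log$ of the conjugate gradient error by means of the constrained equilibrium problem of Rakhmanov \cite{R96} and Dragnev and Saff \cite{DS97}. Formula \eqref{eq:V} is that problem in obstacle form, and (iii) is a bound of their kind. The exponential rate vanishes on all of $[0,t_1]$, so it does not determine the count at a fixed tolerance and does not detect $t_{1/2}$. Our contribution is the description of this range.

For Hermitian matrices, $\|r_m\|^2$ is the Christoffel function of a discrete measure. Its fine asymptotics are known when nodes and weights are globally given by analytic functions \cite{BKMM07}. Here the matrices may be non-normal, their spectrum is known precisely only near the origin, and the weights may alternate between two scales. We follow instead the principle of M\'at\'e, Nevai and Totik \cite{MNT91}, which combines rough global information with precise local information.

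Eigenvalues alone do not determine GMRES convergence \cite{GPS96}. See \cite{E22} for general bounds, \cite{CS26} for tridiagonal Toeplitz matrices, and \cite{CGT23} for limits at a fixed step for shifted Ginibre matrices. Delays caused by small perturbations were studied by Greenbaum \cite{G89} for conjugate gradients and bounded in \cite{SEM13} for GMRES. To our knowledge, neither the cutoff nor the constant $t_{1/2}$ has been identified before.

Section \ref{sec:tools} studies the obstacle problem and the spectrum near the origin. Section \ref{sec:main} proves the two theorems. Section \ref{sec:examples} treats an explicit example and verifies all the hypotheses for \eqref{eq:AT}. Section \ref{sec:end} lists open problems.

\section{Preliminary tools: Potentials, obstacle problem, local spectrum}\label{sec:tools}

We assume (H1)--(H3), and $X_n$, $\tilde b_n$ denote any matrices and vectors with
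\begin{equation}\label{eq:pert}
\|X_n-\A_n\|\le4\varepsilon_n,\qquad\|\tilde b_n-b_n\|\le4\varepsilon_n,\qquad\varepsilon_n\le n^{-10}.
\end{equation}
We write $\chi_n(z)=\det(z-X_n)$, and $\adj$ denotes the adjugate. Positive constants $C,c$ are independent of $n$. Note that $\hat F_j=O(j^{-2})$. We use four known results.

\begin{enumerate}[label=\textbf{R\arabic*}]
\item (Hartogs' lemma \cite[Theorem 4.1.9]{H83}.) Let $v_n$ be subharmonic and locally uniformly bounded above. If $\limsup v_n\le g$ a.e.\ with $g$ continuous, then $v_n\le g+o(1)$ locally uniformly.
\item (Siciak's theorem \cite[Appendix B]{ST97}, for the continuous external field $u/(1-t)$.) For $0<t<1$, $V_t$ is the supremum of the functions $\frac{1-t}{d}\log|Q|$ that lie below $u$, where $d\ge1$ and $Q$ is a polynomial of degree at most $d$.
\item (Gohberg and Krein; see \cite[Chapter VIII]{GF74}.) Let the matrix symbol $K$ have summable Fourier coefficients, and let $\det K$ have no zeros and winding number zero. Then $T(K)$ is Fredholm of index zero on $\ell^1$, and every bounded $y$ with $T(K)y\in\ell^1$ lies in $\ell^1$.
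\item (\cite[Theorem 1.4]{BGKS23}.) Let $A$ be $N\times N$, $\|A\|\le1$ and $0<\varepsilon<1/2$. With probability $1-O(1/N)$ we have $\|G_n\|\le4$, the eigenvalues of $A+\varepsilon G_n$ are at least $\varepsilon^4/N^5$ apart, and some eigenvector matrix has condition number at most $N^2/\varepsilon$.
\end{enumerate}

\subsection{Determinants}

\begin{lem}\label{lem:det}
The function $u$ is uniformly continuous, and $N^{-1}\log|\chi_n|\to u$ in $L^1_{\rm loc}(\C)$. Uniformly in $z\in\C$,
\begin{equation}\label{eq:adj}
\|\adj(z-X_n)\|\le e^{N(u(z)+o(1))}.
\end{equation}
There is $c_0>0$ such that equality holds in \eqref{eq:adj}, uniformly, at all eigenvalues $z$ for which the second smallest singular value of $z-X_n$ is at least $N\exp(-n^{2c_0})$.
\end{lem}

\begin{proof}
For a square matrix $Y$, let $L_\eta(Y)$ be the average of $\frac12\log(\sigma^2+\eta^2)$ over its singular values $\sigma$. This function of $\sigma$ is $1/\eta$-Lipschitz, and $L_\eta(Y)$ is increasing and convex in $\log\eta$. Put $u_\eta(z)=\frac1\pi\int_0^\pi L_\eta(z-F(\theta))\,d\theta$.

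For each $z$, the analytic function $D(\theta,z)=\det(z-F(\theta))$ does not vanish identically. By Weierstrass preparation and compactness, there is $a\in(0,1)$ such that $\int_0^\pi|D|^{-a}d\theta$ is bounded for $|z|\le\|F\|_\infty+1$. For such $z$ and $\eta\le1$,
\[
0\le u_\eta-u\le C\int_0^\pi\log(1+C\eta^2|D|^{-2})\,d\theta\le C\eta^a .
\]
For larger $z$ we have $0\le u_\eta-u\le\eta^2$. Each $u_\eta$ is Lipschitz, so $u$ is uniformly continuous.

The block circulant with eigenblocks $F(2\pi j/n)$ differs from $X_n$ by $O(1)$ in the Frobenius norm, and $F$ is Lipschitz. Mirsky's inequality for singular values gives $|L_\eta(z-X_n)-u_\eta(z)|\le C/(\eta\sqrt n)$. Hence $L_\eta(z-X_n)=u(z)+O(n^{-a/8})$ for $\eta=n^{-1/8}$ and $\eta=n^{-1/4}$. By monotonicity and convexity,
\[
|L_\eta(z-X_n)-u(z)|\le CKn^{-a/8}\qquad\text{for }\eta=n^{-K},\ K\ge1/4.
\]
With $c_0=a/16$, this tends to zero for $\eta=\exp(-n^{2c_0})$. The norm of the adjugate is the product of all singular values but the smallest, so both claims about it follow. We also get $N^{-1}\log|\chi_n|\le u+o(1)$.

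Finally, let $v$ be the potential of a weak limit of the normalized eigenvalue counting measures. Then $v-u\le0$ is subharmonic on the connected set $(\C\cup\{\infty\})\setminus\operatorname{supp}\nu$ and vanishes at $\infty$. By the maximum principle $v=u$ a.e., which proves the convergence in $L^1_{\rm loc}$.
\end{proof}

\subsection{The obstacle problem}

By (H2), the solutions of $\det(F(\theta)-z)=0$ near $(\theta_0,0)$ form an analytic graph $\theta=\vartheta(z)$, real for real $z$. We have $\vartheta'(0)\ne0$, since otherwise $\vartheta$ would be real at some non-real point, against (H1). So $0$ is a simple eigenvalue of $F(\theta_0)$, and $\vartheta$ is the local inverse of $\lambda$.

Let $\Pi=vw^T$ be the spectral projector of $F(\vartheta(z))$ for the eigenvalue $z$. Here $v,w$ are analytic in $z$, real for real $z$, and $w^Tv=1$. As in the scalar theory \cite{BBGM15,DIK12}, we divide out the zero:
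\begin{equation}\label{eq:fact}
F(\theta)-z=K_z(\theta)B_z(\theta),\qquad B_z(\theta)=2(\cos\theta-\cos\vartheta(z))\,\Pi+I-\Pi .
\end{equation}
The factor $K_z$ is even in $\theta$, and is analytic and invertible for $(\theta,z)$ near $[0,\pi]\times\{0\}$. Its Fourier coefficients are therefore $O(j^{-2})$, uniformly for small $z$. Taking determinants and integrating, we obtain
\begin{equation}\label{eq:H}
u(z)=H(z)+|\Im\vartheta(z)|/k
\end{equation}
near the origin, with $H$ harmonic and $H(\bar z)=H(z)$.

\begin{lem}\label{lem:obstacle}
Each $V_t$ is continuous and belongs to the class in \eqref{eq:V}. The map $t\mapsto V_t$ is concave, non-increasing, and continuous for locally uniform convergence. Moreover, $t_1>0$ and $\rho$ is a convex increasing homeomorphism of $[0,t_1]$ onto $[0,1]$. For $0<t<t_1$,
\begin{equation}\label{eq:slope}
k\,g_t(z)=(\rho(t)+o(1))\,|\Im\vartheta(z)|\qquad(z\to0).
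\end{equation}
\end{lem}

\begin{proof}
The constant $\min u$ is a competitor in \eqref{eq:V}, and every competitor is at most $C+(1-t)\log^+|z|$. Translating competitors shows that $V_t$ has the modulus of continuity of $u$, so it is itself a competitor. Convex combinations give concavity. Together with monotonicity, this gives continuity in $t\in[0,1)$. Continuity at $1$ holds because $\lim_{t\uparrow1}V_t$ is a competitor for $V_1$. Clearly $V_0=u$.

By Poisson modification, $V_t$ is harmonic where $g_t>0$. Hence $g_t\ge0$ is subharmonic. For $t>0$ it is also superharmonic and not identically zero off $\operatorname{supp}\nu$, so it is positive and harmonic there. It is symmetric about $\R$ and grows logarithmically, whence
\begin{equation}\label{eq:poisson}
g_t(z)=\frac{|\Im z|}{\pi}\int_\R\frac{g_t(x)}{|x-z|^2}\,dx\qquad(z\notin\R).
\end{equation}

Let $t\le t_1$. The subharmonic function $V_t-H=|\Im\vartheta|/k-g_t$ vanishes at $0$. So the mean of $g_t$ on $|z|=r$ is at most that of $|\Im\vartheta|/k=(\pi\nu_0+O(r))|\Im z|$. In particular $g_t(z)=O(|z|)$, and $\rho(t)$ is finite by \eqref{eq:poisson}. By dominated convergence, $g_t(rz)/r\to\pi\nu_0\rho(t)|\Im z|$ for non-real $z$ as $r\downarrow0$. Comparing means gives $\rho(t)\le1$, and R1 gives
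\[
g_t(z)\le\pi\nu_0\rho(t)|\Im z|+o(|z|).
\]

Suppose that $\rho(t)<1$, and put $c=\pi\nu_0(1-\rho(t))/2$. For real $x$ with $|x|\le r/4$, consider the harmonic function $q_x(z)=-\frac cr\Re(z-x)^2$. If $r$ is small, then $q_x\le c|\Im z|\le u-H$ on $|z|\le r$, and
\[
q_x\le2c|\Im z|-\tfrac9{16}cr\le V_t-H-\tfrac12cr\qquad\text{on }|z|=r .
\]
For $t'$ close to $t$, replacing $V_{t'}$ by $\max(V_{t'},H+q_x)$ in the disc therefore yields a competitor, which equals $u$ at $x$. Thus
\begin{equation}\label{eq:contact}
g_{t'}=0\ \text{ on }[-r/4,r/4]\ \text{ for all $t'$ close to $t$}.
\end{equation}

For $t=0$ this shows that $t_1>0$. If $t_1<1$, it forces $\rho(t_1)=1$. If $t_1=1$, then $V_1$ is constant, $g_1=u-u(0)$, and $\rho(1)=1$ by \eqref{eq:H} and \eqref{eq:poisson}. The function $\rho$ is convex, vanishes only at $0$, and is continuous at $t_1$ by monotone convergence. So it is a homeomorphism as claimed. Finally, \eqref{eq:slope} follows from \eqref{eq:poisson} and \eqref{eq:contact}.
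\end{proof}

\subsection{The spectrum near the origin}

Near the origin we use the coordinate
\[
s=(n+1)(\vartheta(z)-\theta_0),
\]
and we regard functions of $z$ also as functions of $s$. In this subsection, $o(1)$ denotes a quantity that tends to zero when $n\to\infty$ and the spectral variables $z,\mu,\mu'$ tend to zero, jointly.

\begin{defn}
Analytic functions $\Delta_n$ on a fixed neighborhood of $z=0$ are \emph{of type $\alpha$} if $\Delta_n=\cos(\alpha s+\sigma_n)+o(1)e^{\alpha|\Im s|}$ for some real numbers $\sigma_n$.
\end{defn}

By Rouch\'e's theorem, in a small fixed neighborhood and for large $n$, the zeros $s_j$ of such a function are simple and correspond to those of the cosine, from which they have distance $o(1)$ and at most $1/10$. We number them consecutively, with $s_0$ nearest to $0$. With $\Delta_n'=d\Delta_n/ds$,
\begin{equation}\label{eq:sine}
|\Delta_n|\asymp e^{\alpha|\Im s|}\min\{1,\dist(s,\{s_j\})\},\qquad|\Delta_n'(s_j)|\asymp1 .
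\end{equation}

For a simple eigenvalue $\mu$ of $X_n$, let $\varphi_\mu$ and $\psi_\mu$ be unit eigenvectors of $X_n$ and $X_n^T$, and let $P_\mu=\varphi_\mu\psi_\mu^T/(\psi_\mu^T\varphi_\mu)$.

\begin{prop}\label{prop:local}
There is a neighborhood $U$ of the origin such that the following hold for large $n$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The eigenvalues of $X_n$ in $U$ are simple. They are the zeros of two functions $\Delta_n^+,\Delta_n^-$ of type $1/2$, and $2\Delta_n^+\Delta_n^-$ is of type $1$. We call them \emph{even} and \emph{odd}, respectively.
\item For eigenvalues $\mu\ne\mu'$ in $U$ we have $|\psi_\mu^T\varphi_\mu|=1/\kappa+o(1)$, $\varphi_\mu^*\varphi_{\mu'}=o(1)$ and $\psi_\mu^*\psi_{\mu'}=o(1)$.
\item Put $\Delta_n=2\Delta_n^+\Delta_n^-$ in case (B1) and $\Delta_n=\Delta_n^+$ in case (B2). Its zeros $\mu_j$, with coordinates $s_j$, satisfy $\sqrt{\alpha n}\,|\psi_{\mu_j}^T\tilde b_n|=\beta+o(1)$. In case (B2), the odd eigenvalues satisfy $\|P_\mu\tilde b_n\|\le Cn^{3/2}\varepsilon_n$.
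\item If $n$ is non-resonant, then $|s_0|\ge cn^{-2}$ and $\|X_n^{-1}\tilde b_n\|\le C\sqrt n/|s_0|$.
\end{enumerate}
\end{prop}

\begin{proof}
Sequences are extended by zero to $\mathbb Z$, and symbols act on them by convolution. Until Step 5 we take $X_n=\A_n$ and $\tilde b_n=b_n$.

\emph{Step 1: the half-line.} The map $x\mapsto y=B_zx$ is a bijection from sequences supported on $j\ge1$ to sequences supported on $j\ge0$ with $y_0\in\C v$. Its inverse is
\begin{equation}\label{eq:inv}
x_j=(I-\Pi)y_j+v\sum_{l<j}\frac{\sin((j-l)\vartheta)}{\sin\vartheta}\,w^Ty_l .
\end{equation}
Take $z=0$, and let $\mathcal Ty=((K_0y)_j)_{j\ge1}$ for summable $y$ of this form. By R3 and \eqref{eq:inv}, $B_0$ maps the bounded solutions of $T(F)x=0$ bijectively onto $\ker\mathcal T$. Also, $\mathcal T$ has index one.

If a bounded $\xi$ annihilates the range of $\mathcal T$, then $T(K_0^T)\xi=0$, so $\xi\in\ell^1$. Testing with $y=B_0x$ for finitely supported $x$ gives $T(F^T)\xi=0$, so $\xi=0$ by (H3). Hence $\ker\mathcal T$ is spanned by one real sequence $y^\infty$. Put
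\[
a=\sum_le^{il\theta_0}w^Ty^\infty_l=|a|e^{i\sigma}.
\]
By \eqref{eq:inv}, the corresponding solution differs from $v|a|\sin(j\theta_0-\sigma)/\sin\theta_0$ by a sequence tending to zero. So $a\ne0$ by (H3), and we normalize by $\|v\||a|=\sqrt2\sin\theta_0$. The same construction for $F^T$ gives the solution $\Psi$ of the introduction.

\emph{Step 2: finite sections.} Choose a real, finitely supported functional $\ell$ with $\ell(y^\infty)=1$. On all summable sequences indexed by $j\ge0$, define
\[
(M_zy)_0=(I-\Pi)y_0+\ell(y)v,\qquad(M_zy)_j=(K_zy)_j\quad(j\ge1).
\]
The operator $M_0$ is injective and has index zero, so it is invertible. Let $M_{n,z}$ act on sequences indexed by $0,\dots,n+1$. Its rows $0,\dots,n$ are as above, and row $n+1$ is the mirror image of row $0$. It commutes with $J$.

Let $\omega_j$ equal $1$ for $j\le n/3$, equal $0$ for $j\ge2n/3$, and be linear in between. The coefficients of $K_0$ are summable. Hence the commutator of $M_{n,0}$ with $\omega$ has $\ell^1$ operator norm $o(1)$, and $\|M_{n,0}\omega y-M_0\omega y\|_1=o(1)\|y\|_1$. It follows that
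\[
\|\omega y\|_1\le C\|M_{n,0}y\|_1+o(1)\|y\|_1,
\]
and by symmetry the same holds for $(1-\omega)y$. Since $\|M_{n,z}-M_{n,0}\|\le C|z|$, the inverses $M_{n,z}^{-1}$ are uniformly bounded on $\ell^1$ for small $z$ and large $n$. The vectors $y^\pm=M_{n,z}^{-1}(v,0,\dots,0,\pm v)$ are analytic in $z$ and satisfy
\begin{equation}\label{eq:ypm}
Jy^\pm=\pm y^\pm,\qquad\|y^\pm-(y^\infty\pm Jy^\infty)\|_1=o(1),
\end{equation}
where $y^\infty$ is truncated at $n/2$.

\emph{Step 3: eigenvalues.} Let $L=(n+1)/2$. Consider $y$ supported on $0,\dots,n+1$, with $y_0,y_{n+1}\in\C v$. It equals $B_zx$ with $x$ supported on $1,\dots,n$ exactly when $\sum_je^{\pm ij\vartheta}w^Ty_j=0$ for both signs. If $Jy=\pm y$, these two conditions reduce to
\[
\Lambda_z(y):=\sum_je^{i(L-j)\vartheta}w^Ty_j=0 .
\]
We have $|\Lambda_z(y)|\le Ce^{|\Im s|/2}\|y\|_1$. Using \eqref{eq:ypm}, and approximating $y^\infty$ by finitely supported sequences, we get
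\[
\Lambda_z(y^\pm)=\bar ae^{iL\vartheta}\pm ae^{-iL\vartheta}+o(1)e^{|\Im s|/2}.
\]
Put $\Delta_n^+=\Lambda_z(y^+)/(2|a|)$ and $\Delta_n^-=\Lambda_z(y^-)/(2i|a|)$. Their leading terms are the cosine and the sine of $s/2+L\theta_0-\sigma$, so they have the stated types. They are real for real $z$, so their zeros are real. On the space $Jx=\pm x$, the kernel of $\A_n-z$ is nontrivial exactly when $\Delta_n^\pm(z)=0$, and it is then spanned by $B_z^{-1}y^\pm$.

For $Jf=\pm f$, the solution of $(\A_n-z)x=f$ is given by
\[
B_zx=y-\frac{\Lambda_z(y)}{\Lambda_z(y^\pm)}\,y^\pm,\qquad y=M_{n,z}^{-1}(0,f,0).
\]
The operator $2(\cos\theta-\cos\vartheta)$ has a uniformly bounded fundamental solution, namely $\pm e^{\pm i|j|\vartheta}/(2i\sin\vartheta)$ with the appropriate sign. Therefore
\begin{equation}\label{eq:res}
\|x\|_\infty\le C\|B_zx\|_1\le C\,\frac{e^{|\Im s|/2}}{|\Delta_n^\pm(z)|}\,\|f\|_1 .
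\end{equation}
Thus the poles of the resolvent are simple, and (a) follows.

\emph{Step 4: eigenvectors.} Let $\Delta_n^\pm(\mu)=0$ and $x=B_\mu^{-1}y^\pm$. By \eqref{eq:inv} and \eqref{eq:ypm}, the entries of $x$ are uniformly bounded, and
\[
x_j=\sqrt2\,\frac{v(0)}{\|v(0)\|}\sin(j\vartheta(\mu)-\sigma)+o(1)\qquad(\sqrt n\le j\le n-\sqrt n).
\]
So $\|x\|=\sqrt n\,(1+o(1))$. For distinct eigenvalues, $(n+1)(\vartheta(\mu)-\vartheta(\mu'))$ is within $o(1)$ of a nonzero multiple of $\pi$. Summing the products of the sines gives $\varphi_\mu^*\varphi_{\mu'}=o(1)$.

Up to sign and $o(1)$, the sine above equals $\cos((j-L)\vartheta(\mu))$ for even $\mu$ and $\sin((j-L)\vartheta(\mu))$ for odd $\mu$. The matrix $\A_n^T=T_n(F^T)$ has the same eigenvalues with the same parities, and the same formulas hold for it with $w$ in place of $v$. Since $\kappa=\|v(0)\|\|w(0)\|$, this proves (b).

For the rest of this step, $x$, $y^\pm$ and $B_z$ refer to $F^T$. Then $x_1=\Psi_1+o(1)$ and
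\[
\sum_jx_j=B_\mu(0)^{-1}\sum_jy_j^\pm .
\]
This sum vanishes for odd $\mu$. For even $\mu$ it equals $2B_0(0)^{-1}\sum_jy_j^\infty+o(1)$, and $B_0(0)^{-1}\sum_jy_j^\infty$ is the Abel sum of $\sum_j\Psi_j$. This proves (c).

In the same way, $|b_n^Tx|\le C\|B_0x\|_1$ for every $x\in\C^N$. Apply this to $x=(\A_n^T)^{-1}f$ and use \eqref{eq:res} and \eqref{eq:sine}. In case (B2) only the even part of $f$ contributes. We obtain $|f^T\A_n^{-1}b_n|\le C\|f\|_1/|s_0|$, so $\|\A_n^{-1}b_n\|\le C\sqrt n/|s_0|$. Also $|s_0|\asymp n|\mu_0|\ge n^{-2}$, which proves (d).

\emph{Step 5: perturbation.} By \eqref{eq:res}, $\|(z-\A_n)^{-1}\|\le Cn$ outside the discs of radius $1/2$, in the coordinate $s$, around the eigenvalues. Hence $X_n$ has exactly one eigenvalue in each disc and none elsewhere near the origin. The Riesz projectors, and so the eigenvalues and suitably chosen unit eigenvectors, move by $O(n\varepsilon_n)$.

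Multiply $\Delta_n^\pm$ by the factors $(z-\mu_{\rm new})/(z-\mu_{\rm old})$. Their product is $1+O(n^3\varepsilon_n)$ outside the discs, so by the maximum principle the types are preserved after shrinking $U$. Since $\|b_n\|\le C\sqrt n$, statements (a)--(c) persist. So does (d), because $\|\A_n^{-1}\|\le n^3$ and $\varepsilon_n\le n^{-10}$.
\end{proof}

By \eqref{eq:res}, for each $\delta>0$ all large $n$ with $|\sin((n+1)\theta_0-2\sigma)|\ge\delta$ are non-resonant. By equidistribution, the non-resonant sizes have density one if $\theta_0/\pi$ is irrational.

The functions $N^{-1}\log|\chi_n/(\Delta_n^+\Delta_n^-)|$ are harmonic in $U$. By Lemma \ref{lem:det}, \eqref{eq:H} and \eqref{eq:sine}, they converge to $H$ in $L^1$, hence locally uniformly. After shrinking $U$,
\begin{equation}\label{eq:chi}
|\chi_n|=|\Delta_n^+\Delta_n^-|\,e^{N(H+o(1))}\qquad\text{uniformly on $U$, as }n\to\infty .
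\end{equation}

\section{Proof of the main results}\label{sec:main}

From now on $n$ is non-resonant, GMRES is applied to $X_nx=\tilde b_n$, and $o(1)$ refers to $n\to\infty$ only. We first prove two estimates with errors $e^{o(N)}$, and then remove these errors by contour integration. The lower bounds need a separation condition of the kind used in \cite{DS97,BK01}.

\begin{defn}
The sequence $(X_n,\tilde b_n)$ is \emph{regular} if, for every $\delta>0$ and all large $n$, all but at most $\delta N$ eigenvalues $\mu$ of $X_n$ are simple and satisfy
\[
|\chi_n'(\mu)|\ge e^{N(u(\mu)-\delta)},\qquad|\psi_\mu^T\tilde b_n|\ge e^{-\delta N}.
\]
\end{defn}

\begin{lem}\label{lem:growth}
Let $m/N\to t\in(0,1)$. The following hold uniformly on compact subsets of $U$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $r_m\ne0$, then $h(z)=r_m^*X_n(z-X_n)^{-1}\tilde b_n/\|r_m\|$ satisfies $h(0)=-\|r_m\|$ and
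\[
|h(z)|\le e^{-Ng_t(z)+o(N)}/\min\{1,d_n(z)\},
\]
where $d_n(z)$ is the distance to the eigenvalues in the coordinate $s$.
\item If the sequence is regular, then all polynomials $p$ of degree at most $m$ satisfy
\[
|p(z)|\le e^{Ng_t(z)+o(N)}\|p(X_n)\tilde b_n\| .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) The residual is orthogonal to $X_n\tilde b_n,\dots,X_n^m\tilde b_n$. This gives the value of $h(0)$, and shows that $h(z)=O(z^{-m-1})$ at infinity. So $\chi_nh$ is a polynomial of degree less than $N-m$. By \eqref{eq:adj}, $N^{-1}\log|\chi_nh|-o(1)$ is a competitor for $V_{m/N}$. Now divide by $\chi_n$ and use \eqref{eq:chi}, \eqref{eq:sine} and \eqref{eq:H}.

(b) Fix a small $\delta>0$. Let $\chi_{\rm bad}$ be the monic factor of $\chi_n$ formed by the exceptional eigenvalues, and call the other eigenvalues good. For a polynomial $Q$ of degree at most $(1-t-2\delta)N$, partial fractions give, for large $n$,
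\[
(pQ\chi_{\rm bad})(z)=\sum_{\mu\text{ good}}\frac{(pQ\chi_{\rm bad})(\mu)}{\chi_n'(\mu)}\,\frac{\chi_n(z)}{z-\mu}.
\]
The last fraction is an eigenvalue of $\adj(z-X_n)$, so \eqref{eq:adj} bounds it. Moreover,
\begin{equation}\label{eq:left}
\psi_\mu^Tp(X_n)\tilde b_n=p(\mu)\,\psi_\mu^T\tilde b_n .
\end{equation}
On a compact subset of $U\setminus\R$ we have $|\chi_{\rm bad}|\ge e^{-C\delta N}$ for large $n$, by Proposition \ref{prop:local}(a). Hence, if $|Q|\le e^{Nu}$ on $\C$, then on that subset
\[
|p(z)Q(z)|\le e^{N(u(z)+C\delta)}\|p(X_n)\tilde b_n\| .
\]

Take any sequence of such polynomials $p_n$ with $\|p_n(X_n)\tilde b_n\|\le1$. A constant $Q$ shows that $N^{-1}\log|p_n|$ is bounded above on a fixed disc. Since $\deg p_n\le N$, it is bounded above on every compact set. For fixed $z\in U\setminus\R$, powers of a polynomial from R2 give an admissible $Q$ with $|Q(z)|\ge e^{N(V_{t+2\delta}(z)-\delta)}$. Letting $n\to\infty$ and then $\delta\to0$, we get $\limsup N^{-1}\log|p_n(z)|\le g_t(z)$. The claim follows from R1.
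\end{proof}

The next lemma is the central step. Part (a) says that GMRES does as well as any local analytic filter of bandwidth below $\rho(t)$. Part (b) says that its polynomial can be sampled like a function of bandwidth $\rho(t)$. The Gaussian multiplier in the proof is a familiar device of sampling theory \cite{SS07}.

\begin{lem}\label{lem:contour}
Let $m/N\to t\in(0,t_1)$ and $\delta>0$. There are $c>0$, sets $R_n\subset U$ containing a fixed neighborhood of $z=0$, and entire functions $W_n(s)$ with the following properties. We have $W_n\to1$ locally uniformly in $s$, and $|W_n|\le2$ on $|\Im s|\le1$ for large $n$. All sums below run over eigenvalues in $R_n$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $f_n$ is analytic in $U$, $f_n(0)=1$ and $|f_n|\le e^{(\rho(t)-\delta)|\Im s|+o(n)}$, then
\[
\|r_m\|\le\Big\|\sum_\mu(f_nW_n)(\mu)\,P_\mu\tilde b_n\Big\|+O(e^{-cn}).
\]
\item Assume regularity. Let $\Delta$ be $\Delta_n^+$ or $2\Delta_n^+\Delta_n^-$, with type $\alpha'$ and zeros $\mu_j$ of coordinates $s_j$. Let $q_n$ be entire with $|q_n|\le Ce^{(\alpha'-\rho(t)-\delta)|\Im s|}$. If $\deg p\le m$, $p(0)=1$ and $\|p(X_n)\tilde b_n\|\le e^{o(n)}$, then
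\[
\frac{q_n(0)}{\Delta(0)}+\sum_jp(\mu_j)\,\frac{q_n(s_j)W_n(s_j)}{s_j\Delta'(s_j)}=O(e^{-cn}).
\]
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:slope}, we can choose a small $r>0$ such that
\[
\big|kg_t-\rho(t)|\Im\vartheta|\big|\le\tfrac\delta3|\Im\vartheta|\qquad\text{for }|\vartheta-\theta_0|\le3r .
\]
Let $R_n$ correspond to the rectangle $|\Re\vartheta-\theta_0|\le2r$, $|\Im\vartheta|\le r$. Move its vertical sides by $O(1/n)$ so that $d_n\ge1$ on $\partial R_n$. Put
\[
W_n(s)=\exp\Big(-\frac{\delta s^2}{3r(n+1)}\Big).
\]
On the horizontal sides, $|W_n|\le e^{\delta|\Im s|/3}$ and $|\Im s|=r(n+1)$. On the vertical sides, $|W_n|\le Ce^{-\delta rn}$. So on all of $\partial R_n$,
\[
|W_n|\le\exp\big(\tfrac23\delta|\Im s|-\tfrac13\delta rn\big).
\]
By Lemma \ref{lem:growth} and \eqref{eq:sine}, both
\[
\oint_{\partial R_n}hf_nW_n\,\frac{dz}z\qquad\text{and}\qquad\oint_{\partial R_n}\frac{p\,q_nW_n}{\Delta}\,\frac{ds}s
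\]
are $O(e^{-cn})$. The first integrand has residue $-\|r_m\|$ at $0$ and residue $(f_nW_n)(\mu)\,r_m^*P_\mu\tilde b_n/\|r_m\|$ at $\mu$. This gives (a), which is trivial if $r_m=0$. The residues of the second integrand give (b).
\end{proof}

We can now prove a deterministic form of the main result.

\begin{thm}\label{thm:det}
Assume (H1)--(H3), $\beta\ne0$, and \eqref{eq:pert} with $\varepsilon_n\ge e^{-o(n)}$. Suppose that $(X_n,\tilde b_n)$ is regular, and that $|\psi_\mu^T\tilde b_n|\ge\varepsilon_nN^{-2}$ for all eigenvalues $\mu\in U$. Then the conclusions of Theorem \ref{thm:main} hold along non-resonant sizes, with $\tau_0$ depending only on $F$ and $\bfc$.
\end{thm}

\begin{proof}
Write $\rho=\rho(t)$, $\beta_n=\beta/\sqrt{\alpha n}$ and $\sinc s=(\sin s)/s$. Let $\Delta_n,\mu_j,s_j$ be as in Proposition \ref{prop:local}(c). For fixed $j$ we have $s_j=\Re s_0+\pi j/\alpha+o(1)$. Poisson summation gives
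\begin{equation}\label{eq:sum}
\sum_{j\in\mathbb Z}\sinc^2\big(a(y+\pi j/\alpha)\big)=\alpha/a\qquad(y\in\R,\ 0<a\le\alpha).
\end{equation}
If $U$ is small, \eqref{eq:left} and Proposition \ref{prop:local} show that, for every polynomial $p$ and every fixed $M$,
\begin{equation}\label{eq:bessel}
\sup_j|p(\mu_j)|\le2\,\frac{\|p(X_n)\tilde b_n\|}{\beta_n},\qquad
\sum_{|j|\le M}|p(\mu_j)|^2\le(1+o(1))\frac{\|p(X_n)\tilde b_n\|^2}{\beta_n^2}.
\end{equation}
In the proof of (i), the sums over $j$ have coefficients $O((1+j^2)^{-1})$. We may therefore truncate them at $|j|\le M$, let $n\to\infty$, and then let $M\to\infty$.

\emph{Upper bound in (i).} Apply Lemma \ref{lem:contour}(a) to $f=\sinc((\rho-2\delta)s)\sinc(\delta s)$. The vectors $P_{\mu_j}\tilde b_n/\beta_n$ are uniformly bounded. For fixed indices they are asymptotically orthogonal, with norms tending to $\kappa$. In case (B2), the odd eigenvalues contribute $O(n^{5/2}\varepsilon_n)=o(\beta_n)$. By \eqref{eq:sum},
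\[
\limsup\frac{\|r_m\|^2}{\beta_n^2}\le\frac{\kappa^2\alpha}{\rho-2\delta}.
\]
Now let $\delta\to0$.

\emph{Lower bound in (i).} Let $r_m=p(X_n)\tilde b_n$ with $p(0)=1$, and let $\rho'=\rho+2\delta<\alpha$. Apply Lemma \ref{lem:contour}(b) to $\Delta_n$ and
\[
q_n(s)=\sin\big(\alpha(s-s_0)-\rho's\big)\sinc(\delta s).
\]
After a change of sign, $\Delta_n-\sin(\alpha(s-s_0))\to0$ locally uniformly in $s$. Both functions vanish at $s_0$, so $q_n(0)/\Delta_n(0)\to1$. For fixed $j$, including $j=0$,
\[
\frac{q_n(s_j)W_n(s_j)}{s_j\Delta_n'(s_j)}=-\frac{\rho'}{\alpha}\sinc(\rho's_j)\sinc(\delta s_j)+o(1).
\]
The Cauchy--Schwarz inequality, \eqref{eq:sum} and \eqref{eq:bessel} give
\[
1\le\sqrt{\rho'/\alpha}\,\liminf\|r_m\|/\beta_n .
\]
Again let $\delta\to0$.

\emph{The error in (i).} Let $\hat x\in\mathcal K_m$ have relative error $\tau\le1$. Then $x-\hat x=X_n^{-1}p(X_n)\tilde b_n$ with $\deg p\le m$ and $p(0)=1$, and $\|p(X_n)\tilde b_n\|\le C\|x\|\le e^{o(n)}$. Multiply by $\psi_{\mu_j}^T$ and use Proposition \ref{prop:local}(c),(d). Since $|\mu_j|\asymp|s_j|/n$, we get
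\[
|p(\mu_j)|\,|s_0/s_j|\le C\tau .
\]
Lemma \ref{lem:contour}(b), with $q=\sinc^2(\delta s)$ and $3\delta=\alpha-\rho$, and \eqref{eq:sine} give
\begin{equation}\label{eq:err}
1-o(1)\le C\sum_j|p(\mu_j)|\,|s_0/s_j|\,|q(s_j)| .
\end{equation}
The constants $C$ do not depend on $t$. Hence $\tau\ge c(t)>0$ for every $\hat x\in\mathcal K_m$. Krylov spaces are nested, so the choice $t=t_\alpha/2$ gives one lower bound for all $m\le t_\alpha N/2$.

Now let $t_\alpha/2\le t<t_\alpha$ and $\hat x=x_m$. In \eqref{eq:err}, the terms with $|j|\le M_0$ contribute at most $CM_0\tau$. By Cauchy--Schwarz, \eqref{eq:bessel} and the upper bound in (i), the other terms contribute at most
\[
C\kappa\,\big(M_0\,\rho(t_\alpha/2)\big)^{-1/2}+o(1).
\]
Fix $M_0$, independently of $t$, so that the first summand is below $1/2$. This gives $\tau\ge\tau_0$.

\emph{Proof of (ii).} Here $1/2<\rho<1$. Apply Lemma \ref{lem:contour}(a) to $f_n=\Delta_n^+/\Delta_n^+(0)$. This function vanishes at the even eigenvalues and is $O(n^2)$ at each of the $O(n)$ odd ones. So
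\[
\|r_m\|\le Cn^{9/2}\varepsilon_n+O(e^{-cn})\le n^5\varepsilon_n .
\]
Conversely, apply Lemma \ref{lem:contour}(b) to the residual polynomial, with $\Delta=2\Delta_n^+\Delta_n^-$ and $q_n=1$. Together with \eqref{eq:sine} and \eqref{eq:left}, it gives
\[
1-o(1)\le Cn\max_{\mu\in U}|p(\mu)|\le Cn^3\|r_m\|/\varepsilon_n .
\]

\emph{Proof of (iii).} Use Lemma \ref{lem:growth}(a) at $z=0$, where $d_n(0)\ge cn^{-2}$.

\emph{The iteration count.} The bound $\tau_0$ holds along every subsequence with $m/N\to t\in[0,t_\alpha)$. It therefore holds simultaneously for all $m\le(t_\alpha-\delta)N$ when $n$ is large. For $t>t_\alpha$, (ii), (iii) and the monotonicity of $\|r_m\|$ give $\|r_m\|\le n^{-5}$. Since $\|X_n^{-1}\|\le2n^3$ and $\|x\|\ge c$, the relative error is then $O(n^{-2})$. If $t_\alpha=1$, we use $x_N=x$ instead.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $c_0$ from Lemma \ref{lem:det}, and apply R4 after rescaling. With probability tending to one, \eqref{eq:pert} holds, the eigenvalue gaps of $X_n=\A_n+\varepsilon_nG_n$ are at least $(\varepsilon_n/N)^C$, and an eigenvector matrix has condition number at most $(N/\varepsilon_n)^C$.

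On this event, for every eigenvalue $\mu$, the second smallest singular value of $\mu-X_n$ is at least $(\varepsilon_n/N)^{2C}\ge N\exp(-n^{2c_0})$. Since $\adj(\mu-X_n)=\chi_n'(\mu)P_\mu$ and $\|P_\mu\|\le e^{o(N)}$, Lemma \ref{lem:det} gives $|\chi_n'(\mu)|\ge e^{N(u(\mu)-o(1))}$.

Conditionally on $G_n$, each $\psi_\mu^T\xi_n$ is a complex Gaussian of variance $1/N$. So $|\psi_\mu^T(b_n+\varepsilon_n\xi_n)|\ge\varepsilon_nN^{-2}$ for all $\mu$, except with probability at most $N^{-2}$. Every sequence of outcomes in these events satisfies the hypotheses of Theorem \ref{thm:det}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
(a) The iteration takes place in the space $Jx=x$, of dimension $N'=k\lceil n/2\rceil$. Let $\A_n^+$ be the restriction of $\A_n$. In the natural orthonormal basis it equals $[\hat F_{i-j}+\hat F_{n+1-i-j}]$, with the last block row and column rescaled if $n$ is odd. It differs from $T_{\lceil n/2\rceil}(F)$ by $O(1)$ in the Frobenius norm, so Lemma \ref{lem:det} holds for it, with $N'$ in place of $N$.

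Its eigenvalues near the origin are the zeros of $\Delta_n^+$, which is of type $1$ in the coordinate $s/2=(N'/k+O(1))(\vartheta-\theta_0)$. Its eigenvectors are the even eigenvectors of $\A_n$. Hence \eqref{eq:chi} and the arguments of this section apply to $(\A_n^+,b_n)$, with $N,s,\alpha$ replaced by $N',s/2,1$ and with $\beta_n$ unchanged.

The proof of (iii) used neither regularity nor $\beta\neq0$. It gives exponential decay when $m/N'$ tends to a limit in $(t_1,1)$. The remaining cases follow from monotonicity and $r_{N'}=0$.

(b) The inequality follows from the convexity of $\rho$. If equality holds, then $\rho$ is linear. Since $g_t\le(t/t_1)g_{t_1}$, formulas \eqref{eq:rho} and \eqref{eq:poisson} force $g_t=(t/t_1)g_{t_1}$ for $t\le t_1$. On the open set $\{g_{t_1}>0\}$ all the functions $V_t$ with $0<t\le t_1$ are then harmonic, and so is their limit $u$.

Thus $g_{t_1}$ vanishes on $S=\operatorname{supp}\nu$. It is therefore $c$ times the Green function of $\C\setminus S$ with pole at infinity, for some $c>0$. Let $\omega_S$ be the equilibrium measure. Since $V_{t_1}$ is subharmonic, $\nu\ge c\,\omega_S$. Since $\rho(t_1)=1$, these two measures have the same density at the origin.

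(c) For $k=1$, write $K_0=\pm|K_+(e^{i\theta})|^2$, where $K_+$ and $1/K_+$ are power series with summable coefficients. The kernel of $\mathcal T$ in Step 1 above is spanned by the coefficients of $1/K_+$. Up to nonzero factors, the numbers $a$, $\Psi_1$ and $\sum_j\Psi_j$ are the values of $1/K_+$ at $e^{i\theta_0}$, $0$ and $1$. So (H3) holds automatically, and $\beta\ne0$ for both $e_1$ and $\one$.

The same applies to $F-y$ for every interior point $y$ of the range of $F$. Cover a compact interval of such points, of $\nu$-measure above $1-\delta/2$, by finitely many of the corresponding neighborhoods $U$. By Lemma \ref{lem:det}, they contain all but $\delta N$ eigenvalues for large $n$. There \eqref{eq:chi} gives $|\chi_n'(\mu)|=e^{N(u(\mu)+o(1))}$.

By Proposition \ref{prop:local}(c), $|\psi_\mu^Te_1|\ge cn^{-1/2}$ for all these eigenvalues. Also, $|\psi_\mu^T\one|\ge cn^{-1/2}$ for the even ones, and $\psi_\mu^T\one=0$ for the odd ones. So $(\A_n,e_1)$ and $(\A_n,\one+\varepsilon_ne_1)$ satisfy the hypotheses of Theorem \ref{thm:det}. The same holds for $(\A_n^+,\one)$ with the replacements made in (a), and its cutoff is at $(t_1+o(1))N'$.
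\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Case $k=1$: a slowdown by $\sqrt2$}

Let $F(\theta)=|\theta|-\theta_0$ with $0<\theta_0<\pi$. After an affine change of variable, $\nu$ is uniform on $[-1,1]$ and the origin becomes $x_0=2\theta_0/\pi-1$. This is the case solved by Rakhmanov \cite{R96}. With $I_y=[-\sqrt{1-y^2},\sqrt{1-y^2}]$, direct integration gives $\nu=\int_0^1\omega_{I_y}\,dy$.

Subtract from $u$ the integral over $0\le y\le t$ of the Green functions of $\C\setminus I_y$. The result is a competitor in \eqref{eq:V}. It equals $u$ on $I_t$, is harmonic elsewhere, and grows like $(1-t)\log|z|$. By the maximum principle it is $V_t$. Hence $t_1=\sqrt{1-x_0^2}$, that is,
\[
t_1=\frac2\pi\sqrt{\theta_0(\pi-\theta_0)},\qquad
\rho(t)=\frac2\pi\int_0^t\frac{dy}{\sqrt{t_1^2-y^2}}=\frac2\pi\arcsin\frac t{t_1},\qquad
t_{1/2}=\frac{t_1}{\sqrt2}.
\]
By Theorem \ref{thm:slow}(c), along non-resonant sizes, the number of steps needed for a small fixed relative error is asymptotically as follows.
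\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
right-hand side&$\one$&$\one+n^{-100}e_1$&$e_1$\\
\hline
number of steps&$t_1n/2$&$t_1n/\sqrt2$&$t_1n$\\
\hline
\end{tabular}
\end{center}

\subsection{Case $k=2$: the system of Adriani and Tento}

\begin{prop}
The symbol \eqref{eq:AT} satisfies (H1)--(H3), and $\beta\ne0$ for $b_n=\one$. The non-resonant sizes have density one, and $t_{1/2}>t_1/2$.
\end{prop}

\begin{proof}
Put $d=2-2\cos\theta$ and $D=\det F=d(\theta^2-d)-1$. The off-diagonal entries of $F$ are positive, so its eigenvalues are real. Those of $F(0)$ are $\pm1$, while both eigenvalues of $F(\pi)$ exceed $1$. This gives (H1).

On $[0,\pi]$, $\theta^2=d+d^2/12+\cdots$ is a power series in $d$ with positive coefficients. So $D$ is an increasing convex function of $d$. Since $D(\pi/2)<0<D(1.6)$, (H2) holds with $\pi/2<\theta_0<1.6$, and $d_0=d(\theta_0)$ lies in $(2,2.06)$. If $\theta_0/\pi$ were rational, then $\theta_0^2=d_0+1/d_0$ would be algebraic, against the transcendence of $\pi$. So the non-resonant sizes have density one.

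We have $0<\lambda'(\theta_0)=D'(\theta_0)/\operatorname{tr}F(\theta_0)<3.5/4$, so $\nu_0>1/(2\pi)$. The support of $\nu$ contains $[-1,\pi^2]$, so its equilibrium density at $0$ is at most $1/\pi^2$. The ratio of the two densities at $0$ exceeds $1$. As both measures have mass one, this ratio is not minimal, and $t_{1/2}>t_1/2$.

It remains to check (H3) and $\beta\neq0$. Let $K=D/(d-d_0)=|K_+|^2$, with $K_+$ outer and $a=K_+(0)>0$, and write $1/K_+=\sum_{l\ge0}\gamma_l\zeta^l$. By convexity, $K\ge1/d_0$ everywhere and $K\ge1.6$ on $[\pi/2,\pi]$. Parseval's identity gives $\sum\gamma_l^2\le1.35$. On $[0,\pi/2]$ we have $|D|\le1$. On the four quarters of $[\pi/2,\pi]$, $|D|$ is at most $2.1$, $6.4$, $13.4$ and $22.5$, and the product of these numbers is below $2^{12}$. Since $\log|d-d_0|$ has mean zero, $a<2^{3/4}<1.69$.

We identify a sequence with its series in $\zeta$, so that $d=2-\zeta-\zeta^{-1}$. Let $(X,Y)$ be the two components of a bounded solution of $T(F)x=0$. Eliminating $X$ shows that the coefficients of $DY$ of index at least $2$ vanish. So $K_+(d-d_0)Y$ is a polynomial of degree at most one. If the solution tends to zero, this polynomial vanishes at $e^{\pm i\theta_0}$, and the solution is zero.

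Now let $(X,Y)$ be a nonzero bounded solution for $F^T$, and let $x_1$ be the first coefficient of $X$. The equations say that $Y=-dX-x_1$ and that the coefficients of $DX+x_1\theta^2$ of positive index vanish. Dividing by $\overline{K_+}$ gives $K_+(d-d_0)X=-x_1\Phi$, where
\[
\Phi=a+\sum_{l\ge0}\gamma_lS_l,\qquad S_l(\zeta)=\sum_{j\ge1}\frac{2(-1)^{j+l}}{(j+l)^2}\,\zeta^j .
\]
In particular $x_1\ne0$, and the solution can tend to zero only if $\Phi(e^{i\theta_0})=0$. Since $K_+(1)=d_0^{-1/2}$, the Abel sum defining $\beta$ is a nonzero multiple of
\[
X(1)+Y(1)=x_1\big(\Phi(1)/\sqrt{d_0}-1\big).
\]

Summation by parts gives $|S_l(e^{i\theta})|\le2(l+1)^{-2}/\cos(\theta/2)$. Since $\gamma_0=1/a$, the Cauchy--Schwarz inequality yields
\[
|\Phi-a-S_0/a|\le0.67/\cos(\theta/2)\qquad\text{at }\zeta=e^{i\theta}.
\]
At $\theta=0$ we have $S_0=-\pi^2/6$, so $\Phi(1)<1.69-0.97+0.67<\sqrt{d_0}$. At $\theta=\theta_0$ the error bound is below $1$, while
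\[
\Re S_0=\tfrac12\big(\theta_0^2-\tfrac{\pi^2}3\big)>-0.42,\qquad
|S_0|\ge2\Big(\sin\theta_0-\tfrac14|\sin2\theta_0|-\sum_{j\ge3}j^{-2}\Big)>1.1 .
\]
Hence $|a+S_0/a|^2\ge2|S_0|+2\Re S_0>1$, and $\Phi(e^{i\theta_0})\ne0$. This proves (H3) and $\beta\ne0$.
\end{proof}

Thus, for the system tested in \cite{AT26}, a Gaussian perturbation of size $n^{-100}$ strictly increases the asymptotic slope of the iteration count, to $2t_{1/2}$ steps per unit of $n$. This perturbation is only a model for rounding errors. We have not computed $t_{1/2}$ for this symbol with controlled accuracy, and we make no claim about floating-point runs.

\section{Conclusions}\label{sec:end}

Under the hypotheses of Theorem \ref{thm:main}, GMRES converges abruptly, at the moment when $\rho(t)$ reaches the fraction $\alpha$ of the eigenvalues near the origin that the right-hand side excites. The function $\rho$ is determined by the whole spectrum, including the eigenvalues that only the perturbation excites. This is why a negligible perturbation can change the count at leading order. Several questions remain open.
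\begin{enumerate}
\item If $\det F$ has several zeros in $(0,\pi)$, the eigenvalues near the origin need not be real or separated. Proposition \ref{prop:local} would have to be replaced by a density statement.
\item For $\kappa>1$ we know the height of the first plateau only up to the factor $\kappa$. We expect the exact constant to involve the other eigenvectors of $F(\theta_0)$.
\item We show that the transition takes $o(N)$ steps, but we do not know its true width.
\item Multilevel problems have larger symmetry groups, which suggests thresholds $\rho^{-1}(\alpha)$ with $\alpha<1/2$. Our method would need spectral information at a scale that we cannot reach in that setting.
\item It would be valuable to prove the same law for a model in which errors enter at every Arnoldi step.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AT26} A. Adriani, G. Tento, A note on the spectral distribution of non-Hermitian block matrices with Toeplitz blocks, arXiv:2604.03823 (2026).

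\bibitem{BKMM07} J. Baik, T. Kriecherbauer, K. T.-R. McLaughlin, P. D. Miller, \emph{Discrete Orthogonal Polynomials: Asymptotics and Applications}, Princeton University Press, 2007.

\bibitem{BGKS23} J. Banks, J. Garza-Vargas, A. Kulkarni, N. Srivastava, Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time, \emph{Found. Comput. Math.} 23 (2023).

\bibitem{BK01} B. Beckermann, A. B. J. Kuijlaars, Superlinear convergence of conjugate gradients, \emph{SIAM J. Numer. Anal.} 39 (2001).

\bibitem{BK02} B. Beckermann, A. B. J. Kuijlaars, Superlinear CG convergence for special right-hand sides, \emph{Electron. Trans. Numer. Anal.} 14 (2002).

\bibitem{BBGM15} J. M. Bogoya, A. B\"ottcher, S. M. Grudsky, E. A. Maximenko, Eigenvalues of Hermitian Toeplitz matrices with smooth simple-loop symbols, \emph{J. Math. Anal. Appl.} 422 (2015).

\bibitem{CS26} F. Chen, K. M. Soodhalter, Constraints on admissible behavior of GMRES applied to tridiagonal Toeplitz systems, arXiv:2609.24751 (2026).

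\bibitem{CGT23} T. Chen, A. Greenbaum, T. Trogdon, GMRES, pseudospectra, and Crouzeix's conjecture for shifted and scaled Ginibre matrices, arXiv:2303.02042 (2023).

\bibitem{DIK12} P. Deift, A. Its, I. Krasovsky, Eigenvalues of Toeplitz matrices in the bulk of the spectrum, arXiv:1110.4089 (2011).

\bibitem{DNS12} M. Donatelli, M. Neytcheva, S. Serra-Capizzano, Canonical eigenvalue distribution of multilevel block Toeplitz sequences with non-Hermitian symbols, \emph{Oper. Theory Adv. Appl.} 221 (2012).

\bibitem{DS97} P. D. Dragnev, E. B. Saff, Constrained energy problems with applications to orthogonal polynomials of a discrete variable, \emph{J. Anal. Math.} 72 (1997).

\bibitem{E22} M. Embree, How descriptive are GMRES convergence bounds?, arXiv:2209.01231 (2022).

\bibitem{GF74} I. C. Gohberg, I. A. Fel'dman, \emph{Convolution Equations and Projection Methods for Their Solution}, American Mathematical Society, 1974.

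\bibitem{G89} A. Greenbaum, Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences, \emph{Linear Algebra Appl.} 113 (1989).

\bibitem{GPS96} A. Greenbaum, V. Pt\'ak, Z. Strako\v s, Any nonincreasing convergence curve is possible for G
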